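# Geometry versus Coupling in Strongly Convex–Strongly Concave Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth, strongly convex–strongly concave saddle-point problems with general coupling, on compact convex subsets of finite-dimensional normed spaces. Let $\kappa$ bound both block condition numbers, let $K\ge1$ be the coupling condition number, and let $\omega\le\kappa$ be the growth constant of the distance generating functions. We show that
$$\mathcal T=K\omega+\sqrt{\kappa K\omega\min\{K,\omega\}}$$
gradient calls suffice, up to logarithmic factors. For $K<\omega$, this bound comes from a restart scheme that uses sections of the unknown saddle function as distance generating functions. The scheme halves the duality gap in $O(K)$ rounds of block minimization in every norm.

We also prove lower bounds, in the worst case over norms and feasible sets, for randomized methods that query feasible points. They assume polynomially small target accuracy and $\kappa$ above an absolute constant. If gradients carry polynomially small errors, $\mathcal T$ is optimal up to logarithmic factors. With exact gradients, the same holds when $K\min\{K,\omega\}\le\kappa$ or $\max\{K,\omega\}\ge\kappa$. Elsewhere an additional gap of at most $\kappa^{1/6}$ remains.

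## 1. Introduction.

Fix compact convex sets $\mathcal X$ and $\mathcal Y$, with nonempty interiors, in finite-dimensional normed spaces $\mathbb X$ and $\mathbb Y$. Our subject is the saddle-point problem (SPP)
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}S(x,y),\tag{1.1}$$
where $S$ is continuously differentiable. We make four assumptions on $\mathcal X\times\mathcal Y$.

- Every section $S(\cdot,y)$ and $-S(x,\cdot)$ is $\mu$-strongly convex and $L$-smooth.
- The maps $y\mapsto\nabla_xS(x,y)$ and $x\mapsto\nabla_yS(x,y)$ are $L_{xy}$-Lipschitz, where $L_{xy}\ge\mu$.
- Both partial gradients have dual norm at most $M$.
- For each $x_c\in\mathcal X$, we know a continuous, 1-strongly convex *distance generating function* (DGF) $h_{x_c}$ on $\mathcal X$ with
$$0\le h_{x_c}(x)\le\tfrac\omega2\|x-x_c\|^2.\tag{1.2}$$
The same holds on $\mathcal Y$.

Put $\kappa=L/\mu$ and $K=L_{xy}/\mu$. After rescaling we take $\mu=M=1$, so both sets have diameter at most 2.

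We may always assume $1\le\omega\le\kappa$. Indeed, the Bregman distance of a section of any fixed member of the class satisfies (1.2) with $\omega=\kappa$. Thus $\omega=1$ covers Euclidean spaces, and $\omega=\kappa$ places no restriction on the norms.

### 1.1. First-order oracles.

At a feasible point, the oracle returns both partial gradients, each with error at most $\sigma\ge0$ in the dual norm. A method knows the norms, sets and constants, and only its oracle calls are counted.

**Oracle complexity.** Let $\mathcal N$ be the least number of calls with the following property. For every pair of spaces and sets satisfying (1.2), some randomized method reaches duality gap at most $\epsilon$, with probability at least $2/3$, for every admissible $S$ and oracle.

### 1.2. Related work.

Restart schemes in normed spaces pay for a growth constant of the DGF, as in Juditsky and Nesterov [7]. Our starting point is Zhao [17], who developed such a scheme for stochastic SPPs that are strongly convex in the primal variable. His constant $\Omega'_{h_{\mathcal X}}$ plays the role of $\omega$. He leaves aside whether the dependence on it is optimal, and notes that lower bounds for the block smoothness constants were unavailable.

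#### 1.2.1. Bilinear SPPs.

Restarting the accelerated Mirror-Prox method of Chen, Lan and Ouyang [3] gives $\widetilde O(\sqrt{\kappa\omega}+K\omega)$. For $\omega=1$, this matches the lower bound of Zhang, Hong and Zhang [16].

#### 1.2.2. Non-bilinear SPPs.

Restarting Mirror-Prox [10] gives $\widetilde O((\kappa+K)\omega)$. The block smoothness of the coupling enters the bound of [17] in the same way.

In Euclidean spaces, Wang and Li [14], building on [8], obtained $\widetilde O(\sqrt{\kappa K}+K)$. Podlipnova [11] recently proved their bound optimal up to logarithmic factors. The case $\omega=1$ of our results is therefore known, although our proofs do not use it. Communication rounds for distributed SPPs are studied in [9].

Two questions remain for general norms.

(I) Must the effects of geometry and coupling multiply, as they do in restart schemes with a fixed DGF?

(II) What is the joint dependence of $\mathcal N$ on $\kappa$, $K$ and $\omega$?

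### 1.3. Main contributions.

Write
$$\mathcal T=K\omega+\min\{K\sqrt{\kappa\omega},\ \omega\sqrt{\kappa K}\}.\tag{1.3}$$

**(I)** We prove $\mathcal N=\widetilde O(\mathcal T)$ for exact gradients and for polynomially small errors (Theorem 4.1). The main step is to use $S(\cdot,y^0)$ and $-S(x^0,\cdot)$ as DGFs, and to restart from a midpoint. The DGF terms in the error bound then cancel by convexity. Using a known strongly convex term as a DGF is familiar [4]. Here $S$ need not contain such a term, and its curvature in one variable may change with the other.

**(II)** For large $\kappa$ and polynomially small $\epsilon$, we prove lower bounds for randomized methods (Theorem 5.1). They are $\widetilde\Omega(\mathcal T)$ for polynomially small $\sigma>0$, and $\widetilde\Omega(\min\{\mathcal T,K\omega+\kappa\sqrt\omega\})$ for $\sigma=0$. They hold in the worst case over norms, and individual norms may be easier.

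**Table 1.** Oracle complexity for general coupling, up to logarithmic factors.

| Method | Spaces | Complexity |
|---|---|---|
| Restarted Mirror-Prox [10] | normed | $(\kappa+K)\omega$ |
| Wang and Li [14] | Euclidean | $K+\sqrt{\kappa K}$ |
| Algorithm 2, Option I (sections of $S$) | normed | $K\sqrt{\kappa\omega}$ |
| Algorithm 2, Option II (given DGFs) | normed | $K\omega+\omega\sqrt{\kappa K}$ |

Three consequences hold already for exact gradients, in the range of $\kappa$ and $\epsilon$ just described.

- With no restriction on the norms, the complexity is $\widetilde\Theta(\kappa K)$.
- Option II is the Euclidean bound with $\mu$ replaced by $\mu/\omega$. For $K<\omega$, Option I improves it by a factor of order $\sqrt{\omega/K}$.
- At $K=\omega=\kappa^{1/3}$, general coupling needs $\widetilde\Theta(\kappa)$ calls, whereas $\widetilde O(\kappa^{2/3})$ suffice for bilinear coupling.

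### 1.4. Notation.

We write $\|\cdot\|$ for the given norms, $\|\cdot\|_*$ for their duals, and $|\cdot|$ for Euclidean norms. On products, $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 1.5. Organization.

Section 2 collects preliminaries. Sections 3 and 4 analyze the subroutine and the restart scheme. Section 5 derives the lower bounds from a proposition whose proof occupies Section 6.

## 2. Preliminaries.

### 2.1. Primal function, dual function and duality gap.

Define
$$\overline S(x)=\max_{y\in\mathcal Y}S(x,y),\qquad \underline S(y)=\min_{x\in\mathcal X}S(x,y),\qquad G(x,y)=\overline S(x)-\underline S(y).$$
Our normalization gives $G\le4$. Let $z^*$ be the saddle point. For $z=(x,y)$, let $z^{\rm br}$ maximize $(u,w)\mapsto S(x,w)-S(u,y)$. This function is 1-strongly concave, and its value at $z^*$ is at least $\frac12\|z-z^*\|^2$. Hence
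$$\|z-z^*\|^2\le2G(z),\qquad\|z^{\rm br}-z^*\|^2\le2G(z).\tag{2.1}$$

### 2.2. Block minimization.

The next lemma follows from the standard accelerated method [5, 6]. The Appendix gives a proof that tracks gradient errors.

**Lemma 2.1.** *Let $\varphi$ be convex and $\kappa$-smooth on $\mathcal X$, with gradients known up to error $\sigma\le\delta^2/32$, where $0<\delta\le1/2$.*

*(A) If $\varphi$ is 1-strongly convex, then $O(\sqrt{\kappa\omega}\log(1/\delta))$ gradients yield a feasible point within distance $\delta$ of its minimizer.*

*(B) If $\psi$ is known, continuous and $\lambda$-strongly convex, with $\lambda\ge1$, then $O((1+\sqrt{\kappa/\lambda})\log(\kappa/\delta))$ gradients do the same for $\varphi+\psi$.*

## 3. The subroutine: algorithm and convergence results.

The subroutine is optimistic follow-the-regularized-leader [12, 13], with a prediction that is implicit in each player's own variable. The prediction error therefore depends only on the coupling.

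> **Algorithm 1. Optimistic block minimization**
>
> **Input:** 1-strongly convex functions $d_{\mathcal X},d_{\mathcal Y}$ with minimum value 0, a number of rounds $n$, and a tolerance $\delta$. Set $\lambda=\lceil4K\rceil$.
>
> **Initialize:** Find feasible $\tilde x_0,\tilde y_0$ within $\delta$ of $x_0=\arg\min d_{\mathcal X}$ and $y_0=\arg\min d_{\mathcal Y}$.
>
> **For** $t=1,\dots,n$, find feasible $\tilde x_t,\tilde y_t$ within $\delta$ of
> $$x_t=\arg\min_{x\in\mathcal X}\ \lambda d_{\mathcal X}(x)+\sum_{s<t}\langle g_s,x\rangle+S(x,\tilde y_{t-1}),$$
> $$y_t=\arg\min_{y\in\mathcal Y}\ \lambda d_{\mathcal Y}(y)+\sum_{s<t}\langle g'_s,y\rangle-S(\tilde x_{t-1},y).$$
> Let $(g_t,-g'_t)$ be the oracle's answer at $(\tilde x_t,\tilde y_t)$.
>
> **Output:** $(\bar x,\bar y)=n^{-1}\sum_{t=1}^n(\tilde x_t,\tilde y_t)$.

**Proposition 3.1.** *If $\sigma\le\delta\le(\kappa+K)^{-2}/4$, then for all feasible $(u,w)$,*
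$$S(\bar x,w)-S(u,\bar y)\le\frac\lambda n\big(d_{\mathcal X}(u)+d_{\mathcal Y}(w)\big)+7\delta.\tag{3.1}$$

*Proof.* Let $\Phi_t=\lambda d_{\mathcal X}+\sum_{s\le t}\langle g_s,\cdot\rangle$, and let $v_t$ minimize $\Phi_t$. Put $\hat g_t=\nabla_xS(x_t,\tilde y_{t-1})$. By its optimality condition, $x_t$ minimizes $\Phi_{t-1}+\langle\hat g_t,\cdot\rangle$. Two applications of strong convexity give
$$\Phi_t(v_t)\ge\Phi_{t-1}(v_{t-1})+\langle g_t,x_t\rangle+\langle g_t-\hat g_t,v_t-x_t\rangle+\tfrac\lambda2\|v_t-x_t\|^2+\tfrac\lambda2\|x_t-v_{t-1}\|^2.$$
Apply Young's inequality and sum over $t$. Since $v_0=x_0$ and $\|x_t-x_{t-1}\|^2\le2\|x_t-v_{t-1}\|^2+2\|v_{t-1}-x_{t-1}\|^2$, we obtain
$$\sum_t\langle g_t,x_t-u\rangle\le\lambda d_{\mathcal X}(u)+\sum_t\Big(\frac{\|g_t-\hat g_t\|_*^2}{\lambda}-\frac\lambda8\|x_t-x_{t-1}\|^2\Big).$$
Moreover,
$$\|g_t-\hat g_t\|_*\le K\|y_t-y_{t-1}\|+(1+\kappa+2K)\delta,$$
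so $\|g_t-\hat g_t\|_*^2\le2K^2\|y_t-y_{t-1}\|^2+2\delta$.

Add the corresponding inequality for $y$. The movement terms have nonpositive sum because $2K^2/\lambda\le\lambda/8$. The remaining error is at most $\delta$ per round. Finally, convexity gives
$$S(\tilde x_t,\tilde y_t)-S(u,\tilde y_t)\le\langle g_t,x_t-u\rangle+\delta+2\sigma,$$
and likewise for $y$. Averaging and applying Jensen's inequality proves (3.1). ∎

## 4. Restart scheme and complexity analysis.

> **Algorithm 2. Restart scheme**
>
> Start from any feasible $(x^0,y^0)$. Repeat one of the following stages $\lceil\log_2(8/\epsilon)\rceil$ times, replacing $(x^0,y^0)$ by $(x^+,y^+)$ each time.
>
> **Option I.** Run Algorithm 1 with $n=\lambda$ and
> $$d_{\mathcal X}=S(\cdot,y^0)-\underline S(y^0),\qquad d_{\mathcal Y}=\overline S(x^0)-S(x^0,\cdot).$$
> Set $(x^+,y^+)=\frac12(\bar x+x^0,\ \bar y+y^0)$.
>
> **Option II.** Run Algorithm 1 with $n=\lceil6\lambda\omega\rceil$, $d_{\mathcal X}=h_{x^0}$ and $d_{\mathcal Y}=h_{y^0}$. Set $(x^+,y^+)=(\bar x,\bar y)$.

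The additive constants in Option I do not affect the iterates and need not be computed.

**Theorem 4.1.** *Let $0<\epsilon\le1/2$, $\delta=\epsilon/(42(\kappa+K)^2)$ and $\sigma\le\delta^2/32$. Both options return a point with duality gap at most $\epsilon$. With the better option,*
$$\mathcal N\le C\,\mathcal T\log^2(\kappa K/\epsilon).$$

*Proof.* Let $G^0$ and $G^+$ be the gaps before and after a stage. For Option I, (3.1) rearranges to
$$S(\bar x,w)+S(x^0,w)-S(u,\bar y)-S(u,y^0)\le G^0+7\delta.$$
By convexity and concavity, the left side is at least $2\big(S(x^+,w)-S(u,y^+)\big)$. Thus $G^+\le G^0/2+7\delta/2$.

For Option II, take $(u,w)$ to be the best responses to $(\bar x,\bar y)$. Then (1.2), (2.1) and (3.1) give
$$G^+\le\frac{2\lambda\omega}{n}(G^++G^0)+7\delta,$$
so $G^+\le G^0/2+21\delta/2$. In both cases the final gap is at most $\epsilon/2+21\delta\le\epsilon$.

In Option I, each subproblem is a multiple of a 1-strongly convex, $\kappa$-smooth function. A gradient of that function costs at most two calls and has error at most $\sigma$. By Lemma 2.1(A), a stage costs $O(K\sqrt{\kappa\omega}\log(1/\delta))$ calls.

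In Option II, Lemma 2.1(B) gives $O(K\omega(1+\sqrt{\kappa/K})\log(\kappa/\delta))$ calls per stage. The smaller of the two stage costs is $O(\mathcal T\log(\kappa K/\epsilon))$. ∎

**Remark 4.1.** With exact gradients and exact block minimization, Proposition 3.1 needs neither block smoothness nor strong concavity of $S$. It therefore also applies when, as in [17], only the primal variable has strong convexity.

Let $h:\mathcal Y\to[0,\Omega_{\mathcal Y}]$ be 1-strongly convex with minimum 0. Multiply the norm of $\mathbb Y$ by $r=4K/n$, where $n\ge4$, so that $\lambda=n$. Take $d_{\mathcal Y}=r^2h$, and keep $d_{\mathcal X}$ and $y^+$ from Option I. If $S^*$ is the saddle value, (3.1) yields
$$\big(\overline S(\bar x)-S^*\big)+2\big(S^*-\underline S(y^+)\big)\le S^*-\underline S(y^0)+16K^2\Omega_{\mathcal Y}/n^2.$$
Hence $\widetilde O(1+K\sqrt{\Omega_{\mathcal Y}/\epsilon})$ rounds of block minimization suffice, whatever the primal norm.

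## 5. Lower bounds.

### 5.1. Hard instances.

**Proposition 5.1.** *There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. Suppose that*
$$1\le\omega_0\le\kappa_0,\qquad\kappa_0\ge C_1,\qquad\alpha>0,\qquad A\ge(\kappa_0+\alpha)^{C_1},$$
*and let $m$ be an integer in $[1,\sqrt{\kappa_0\omega_0}]$. Put $\ell=\sqrt{\kappa_0/\omega_0}$ and $\beta=1+m/\ell$.*

*For each row below whose condition holds, there are $R>0$, normed spaces and sets satisfying (1.2) with constant $\omega_0$, and a family of instances with $\mu=1/4$, $M\le((\kappa_0+\alpha)\log A)^CR$ and the listed parameters.*

| Type | Condition | $L$ | $L_{xy}$ | Oracle error |
|---|---|---|---|---|
| 1 | $m=1$ | $C\kappa_0$ | $C\alpha$ | $0$ |
| 2 | $\alpha m^2\le c_1\kappa_0$ | $C(\kappa_0+\alpha\beta\log A)$ | $C\alpha\beta\log A$ | $RA^{-1/2}$ |
| 3 | $\alpha m^2\le c_1\kappa_0$ | $C(\kappa_0+\alpha\beta\log A+\alp\omega_0)$ | $C\alpha\beta\log A$ | $0$ |

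*Every randomized method making at most $\max\{\sqrt{\kappa_0\omega_0},\alpha m\omega_0\}$ calls has, on some member of the family, duality gap at least $R^2/200$ with probability at least $0.9$.*

### 5.2. Complexity results.

**Theorem 5.1.** *There are absolute constants $c,C$ such that the following holds. Let $\kappa\ge C$, $K\ge1$, $1\le\omega\le\kappa$ and $0\le\sigma\le1$. Set $\Lambda=\log(\kappa K/\sigma)$ if $\sigma>0$, and $\Lambda=\log(\kappa K)$ otherwise. Assume $0<\epsilon\le(\kappa K\Lambda)^{-C}$.*

*(A) If $\sigma>0$, then $\mathcal N\ge c\,\mathcal T/\Lambda$.*

*(B) If $\sigma=0$, then $\mathcal N\ge c\min\{\mathcal T,\ K\omega+\kappa\sqrt\omega\}/\Lambda$.*

*Proof.* Choose $\kappa_0=c\kappa$, $\omega_0=\min\{\omega,\kappa_0\}$ and $A=e^{C\Lambda}$.

Given an instance from Proposition 5.1, replace $S$ by $4r^{-2}S(rx,ry)$ on the correspondingly scaled sets, where $R/r=10\sqrt\epsilon$. The result has $\mu=1$, $M\le1$ and oracle error at most $\sigma$. Its lower bound on the gap is $2\epsilon$. It remains to choose $\alpha$ and $m$ so that the table gives $L\le\kappa/4$ and $L_{xy}\le K/4$.

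Type 1 with $\alpha=cK$ gives
$$\mathcal N\ge c\,(K\omega+\sqrt{\kappa\omega}).\tag{5.1}$$
This proves the theorem when $K\ge\kappa$.

For $K<\kappa$, put $K_0=cK/\log A\le\kappa_0$ and
$$\Pi=\begin{cases}\min\{K_0\ell,\ \sqrt{K_0\kappa_0}\}&\text{in (A)},\\ \min\{K_0\ell,\ \sqrt{K_0\kappa_0},\ \kappa_0/\sqrt{\omega_0}\}&\text{in (B)}.\end{cases}$$
Given (5.1), it suffices to prove $\mathcal N\ge c\,\Pi\omega_0$. If $\Pi\le\ell$, this follows from (5.1) itself.

Otherwise, take $m=\lfloor\kappa_0/\Pi\rfloor\in[1,\sqrt{\kappa_0\omega_0}]$ and $\alpha=c_1\Pi^2/\kappa_0$. Then
$$\alpha m^2\le c_1\kappa_0,\qquad\alpha\beta\le2K_0,\qquad\alpha m\ge c_1\Pi/2.$$
In (B) we also have $\alpha\omega_0\le\kappa_0$. Type 2 now proves (A), and Type 3 proves (B). ∎

### 5.3. Discussions.

#### 5.3.1. The remaining gap.

Part (B) matches Theorem 4.1 up to logarithms when $K\min\{K,\omega\}\le\kappa$ or $\max\{K,\omega\}\ge\kappa$. Elsewhere the additional ratio is
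$$O\big(1+\min\{K/\sqrt\kappa,\sqrt{\kappa/K}\}\big)=O(\kappa^{1/6}).$$
We have not closed this gap. By part (A), a method that is polynomially faster there cannot tolerate polynomially small errors. We also leave open the sharp bound when the two blocks have different values of $\kappa$ or $\omega$.

#### 5.3.2. Unbiased noise.

Part (A) extends to unbiased oracles with polynomially small variance. For a method making $T$ calls, put $r=1/(10T)$. Return the error $e$ of our oracle with probability $1-r$, and the error $-(1-r)e/r$ otherwise. This oracle is unbiased, has variance at most $10T\sigma^2$, and leaves the whole run unchanged with probability at least $0.9$. We make no claim of optimality for large noise.

## 6. Proof of Proposition 5.1.

We hide a *zero-chain* [2], a function whose gradient reveals one new coordinate at a time, along a random path in a tree. Random hiding goes back to [15], and cutting off the tail of a chain is related to [1].

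Our chain couples coordinates $m$ steps apart, so its solution decays slowly. Nonlinear corrections keep these long links from revealing coordinates early. The feasible set forces sequences to be monotone, which limits the total cost of the corrections to a logarithm.

### 6.1. The norm and the feasible set.

Take a rooted $B$-ary tree of depth $N$, with one coordinate for each node other than the root. Both integers are chosen below.

Let $\mathcal X=\mathcal Y$ consist of the nonnegative vectors satisfying two conditions: the coordinates at depth one sum to at most $A$, and each coordinate is at least the sum of its children. Feasible vectors are nonincreasing along every path, and each level has total mass at most $A$.

A *path* $\pi=(\pi_1,\dots,\pi_t)$ descends from the root and has length $0\le t\le N$. Define $u^\pi\in\ell_2(\mathbb Z)$ by $u_k^\pi=u_{\pi_k}$ for $1\le k\le t$, and $u^\pi_k=0$ otherwise. With $(D_jz)_k=z_k-z_{k+j}$, set
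$$Q_\pi(u)=\kappa_0|D_1u^\pi|^2+\omega_0^{-1}|u^\pi|^2+\big(|u|^2-|u^\pi|^2\big).$$
Equip both spaces with the norm whose unit ball is the convex hull of $\bigcup_\pi\{Q_\pi\le1\}$. The empty path is allowed, so
$$\omega_0^{-1}|u|^2\le\|u\|^2\le\min_\pi Q_\pi(u)\le|u|^2.\tag{6.1}$$
Thus $h_{x_c}=\frac12|\cdot-x_c|^2$ satisfies (1.2) with constant $\omega_0$.

**Lemma 6.1.** *Let $\pi,\pi'$ be paths, and let $0\le\rho_k\le1$ satisfy $\sum_k\rho_k\le Cm\log A$. Then*
$$Q_\pi(u)\le C\kappa_0\|u\|^2,\qquad |D_mu^\pi|^2\le C\beta\|u\|^2,$$
$$\sum_k\rho_k(u_k^\pi)^2\le C\beta\log A\,\|u\|^2,\qquad|\langle u^\pi,D_mv^{\pi'}\rangle|\le C\beta\|u\|\|v\|.$$

*Proof.* Each assertion bounds a seminorm or a bilinear form. We may therefore assume $Q_\varpi(u)\le1$ for some path $\varpi$, and similarly for $v$.

Split $u^\pi=u'+u''$, where $u'$ is the part on the common prefix of $\pi$ and $\varpi$. Then $|u''|\le1$ and $|u'|^2\le\omega_0$. Also,
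$$\|u'\|_\infty^2\le2|D_1u^\varpi|\,|u^\varpi|\le1/\ell.$$
This proves the weighted estimate.

The sequence $D_1u'$ is the sum of a vector of length at most $\kappa_0^{-1/2}$ and a single spike of height at most $\ell^{-1/2}$. Hence $|D_1u^\pi|\le4$, which proves the first estimate.

The operator $D_m$ is a sum of $m$ shifts of $D_1$. Since $m\le\sqrt{\kappa_0\omega_0}$,
$$|D_mu'|\le m/\sqrt{\kappa_0}+\sqrt{m/\ell}\le2\sqrt\beta.$$
This proves the second estimate.

For the last one, split $v^{\pi'}=v'+v''$ in the same way. The terms containing $u''$ or $v''$ are $O(\sqrt\beta)$, because $|D_m^\top u'|=|D_mu'|$. The remaining term satisfies
$$|\langle u',D_mv'\rangle|\le m\big(\sqrt{\omega_0/\kappa_0}+1/\ell\big)\le2\beta.\qquad∎$$

### 6.2. The links.

A link depends on primal values $a\ge b\ge0$ and dual values $a'\ge b'\ge0$. Write
$$p=a-b,\qquad q=a'-b',\qquad\rho=\frac p{1+a},\qquad\rho'=\frac q{1+a'}.$$
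Fix a smooth nondecreasing function $\gamma$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $s,t\ge0$, define
$$f(s,t)=st\,\gamma\Big(\frac s{1+t}\Big),\qquad\chi(s,t)=s-\partial_2f(s,t),\qquad\phi(s,t)=(1-\gamma(t))\chi(s,t).$$
Here $f$ vanishes for $s\le1+t$, and $\chi$ vanishes for $s\ge2(1+t)$. In particular, $\phi$ is supported in $[0,6]\times[0,2]$. Derivatives of $f$ of order $j\le3$ are $O((1+s+t)^{2-j})$.

Next, let
$$W(a,p)=\frac{p^3}{1+a}-\int_0^p\frac{3s^2}{1+s}\,ds.$$
Choose a smooth $U$ with $U(0)=U'(0)=0$ and $0\le U''\le1$, where $U''=1$ on $[0,6]$ and $U''=0$ beyond 7. For a large absolute constant $C_0$, define
$$H_1=-aq,$$
$$H_2=H_1+f(p,q)+b\Big(\frac pa\Big)^3\partial_1f(a,q)-b'\Big(\frac q{a'}\Big)^3\gamma(a')\chi(p,a')+C_0\big(W(a,p)-W(a',q)\big),$$
$$H_3=H_2+E,\qquad E=q\,\phi(a,a')+C_0\big(U(a)-U(a')\big).$$
The two quotient terms vanish for $a\le1$ and $a'\le1$, respectively, so all three links are smooth.

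In parts (A) to (D) below, the coordinates are $(a,p;a',q)$. Second derivatives are taken along a primal direction $(\dot a,\dot p)$ and a dual direction $(\dot a',\dot q)$.

**Lemma 6.2.**

*(A) We have*
$$-C\dot p^2\le\partial^2_{xx}H_2\le C(\dot p^2+\rho\dot a^2),\qquad-C\dot q^2\le-\partial^2_{yy}H_2\le C(\dot q^2+\rho'\dot a'^2).$$

*(B) $|\partial^2_{xy}H_2+\dot a\dot q|\le C\big(|\dot p\dot q|+\rho|\dot a\dot q|+\rho'|\dot a'\dot p|\big)$.*

*(C) The derivatives of $H_2-H_1$ in $p$ and $q$ are $O(p+q)$. Those in $a$ and $a'$ are $O(\rho p)$ and $O(\rho'q)$, respectively.*

*(D) The gradient of $E$ is bounded by $C$, and*
$$0\le\partial^2_{xx}E\le C\dot a^2,\qquad-\dot q^2\le-\partial^2_{yy}E\le C(\dot q^2+\dot a'^2),$$
$$\partial^2_{xy}E=\partial_1\phi(a,a')\,\dot a\dot q+O(\rho'|\dot a\dot a'|).$$

*(E) In the coordinates $(a,b,a',b')$, we have $\partial_bH_3=\partial_{b'}H_3=0$ whenever $b=b'=0$. Also, $\nabla H_3(0)=0$.*

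*Proof.* The term $f(p,q)$ has bounded Hessian and gradient $O(p+q)$.

The first quotient term is supported on $a\ge1+q$. There it equals $p^3$ times a function whose derivatives of order $j\le2$ are $O(a^{-1-j})$. Its derivative $\partial_p^i\partial_a^j\partial_q^l$ is therefore
$$O(\rho^{3-i}a^{2-i-j-l}),\qquad i+j+l\le2.$$
Its primal, dual and mixed second derivatives are thus $O(\dot p^2+\rho^3\dot a^2)$, $O(\dot q^2)$ and $O(|\dot p\dot q|+\rho|\dot a\dot q|)$. The second quotient term is supported on $a'\ge\max\{1,p/4\}$ and obeys the symmetric estimates.

The second derivative of $p^3/(1+a)$ is
$$6\rho(\dot p-\rho\dot a/2)^2+\tfrac12\rho^3\dot a^2,$$
and that of the integral in $W$ lies in $[0,3\dot p^2]$. For large $C_0$, the terms containing $W$ therefore absorb the errors $\rho^3\dot a^2$ and $\rho'^3\dot a'^2$. Since also $|\partial_pW|\le3p$ and $\partial_aW=-\rho^2p$, parts (A) to (C) follow.

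On the support of $\phi$, we have $q\le2$, $q\le3\rho'$ and $U''(a)=U''(a')=1$. Part (D) follows by differentiation and Young's inequality.

Finally, let $b=b'=0$. Since $\partial_pW$ vanishes at $p=a$,
$$\partial_bH_3=-\partial_1f(a,a')+\partial_1f(a,a')=0,$$
$$\partial_{b'}H_3=\chi(a,a')-\gamma(a')\chi(a,a')-\phi(a,a')=0.$$
At the origin, every term of $H_3$ has zero gradient. ∎

### 6.3. The chain and its parameters.

Let $\vartheta>0$ solve
$$4\kappa_0\sinh^2(\vartheta/2)+\alpha m\vartheta=1/\omega_0.\tag{6.2}$$
Then
$$\max\{\sqrt{\kappa_0\omega_0},\ \alpha m\omega_0\}\le1/\vartheta\le2(\kappa_0+\alpha)^3,\qquad m\vartheta\le1.$$
Set
$$N=m+\lceil\vartheta^{-1}\log A\rceil,\qquad\hat z_k=Ae^{-\vartheta k},\qquad R=|\hat z|/\sqrt{\omega_0},$$
where $|\hat z|$ is taken over $1\le k\le N$.

Let $z,w\in[0,A]^N$ be nonincreasing. Extend both by $\hat z_k$ for $k\le0$ and by zero for $k>N$. Define
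$$Z(z)=\kappa_0\sum_{k=0}^N(z_k-z_{k+1})^2+(\omega_0^{-1}-1)\sum_{k=1}^Nz_k^2.$$
For Type $i$, let
$$\Psi(z,w)=\tfrac12Z(z)-\tfrac12Z(w)+\alpha\sum_{k=1-m}^NH_i(z_k,z_{k+m},w_k,w_{k+m}).$$
Let $\Psi_t$ denote $\Psi$ evaluated after setting the coordinates beyond $t$ to zero. For a path $\nu$ of length $N$, put
$$S_t(x,y)=\tfrac12|x|^2-\tfrac12|y|^2+\Psi_t(x^\nu,y^\nu).$$

**Lemma 6.3.** *Every $S_t$ has the constants $L$, $L_{xy}$ and $M$ stated in Proposition 5.1. With $\pi=(\nu_1,\dots,\nu_t)$, both $\nabla^2_{xx}S_t$ and $-\nabla^2_{yy}S_t$ dominate $Q_\pi/2$.*

*Proof.* Along directions $u$ and $v$, link $k$ has
$$\dot a=u_k^\pi,\qquad\dot p=(D_mu^\pi)_k,\qquad\dot a'=v_k^\pi,\qquad\dot q=(D_mv^\pi)_k.$$
The terms outside the links contribute $Q_\pi$ to each block. The links contribute zero for Type 1. For the other types, they contribute at least
$$-C\alpha|D_mu^\pi|^2\ge-C\alpha m^2|D_1u^\pi|^2$$
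to the primal block, and similarly to the dual block. The lower bound follows if $c_1$ is small.

Monotonicity of $z$ gives
$$\sum_k\rho_k\le\sum_k\log\frac{1+z_k}{1+z_{k+m}}\le m\log(1+eA),$$
and likewise for $\rho'_k$. Lemmas 6.1 and 6.2, with the Cauchy–Schwarz inequality, now give $L$ and $L_{xy}$ for Types 1 and 2.

For Type 3, the function $E$ adds $C\alpha\omega_0$ to $L$, by (6.1). The only mixed term not yet covered is
$$\alpha\sum_kg_ku^\pi_k(D_mv^\pi)_k,\qquad g_k=\partial_1\phi(z_k,w_k).$$
The sequence $g$ is bounded and has total variation at most $C$, because $z,w$ are monotone and $\phi$ has compact support. Hence $(g_ku_k^\pi)_k$ is a linear combination of prefixes of $u^\pi$, with coefficients of total absolute value at most $C$. The last estimate of Lemma 6.1 applies to each prefix.

Finally, $|\nabla S_t|\le C(\kappa_0+\alpha)A\sqrt N$ on the feasible set. Since $\|\cdot\|_*\le\sqrt{\omega_0}\,|\cdot|$ and $R\ge A/(e\sqrt{\omega_0})$, the bound on $M$ follows. ∎

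### 6.4. The gap at points with a small tail.

**Lemma 6.4.** *Let $T\le1/\vartheta$. If $(x,y)$ is feasible and $x_{\nu_{T+1}}\le1$, its duality gap for $S_N$ is at least $R^2/128$.*

*Proof.* Let $\hat x=\hat y$ equal $\hat z$ on $\nu$ and zero elsewhere. This point is feasible. Put
$$u=x-\hat x,\qquad v=y-\hat y,\qquad\mathcal E^2=Q_\nu(u)+Q_\nu(v).$$
Lemma 6.3 gives
$$S_N(x,\hat y)-S_N(\hat x,y)\ge\mathcal L+\mathcal E^2/4,\tag{6.3}$$
where $\mathcal L=\langle\nabla_xS_N(\hat x,\hat y),u\rangle-\langle\nabla_yS_N(\hat x,\hat y),v\rangle$. These gradients vanish off $\nu$. We bound $\mathcal L$ in three parts.

*Quadratic terms and $H_1$.* By (6.2), their contributions to $\nabla_xS_N$ and $-\nabla_yS_N$ at coordinate $k\le N-m$ are
$$\alpha(m\vartheta-1+e^{-m\vartheta})\hat z_k\quad\text{and}\quad\alpha(m\vartheta+1-e^{m\vartheta})\hat z_k.$$
They contribute at most $2\alpha m^2\vartheta^2\omega_0R\mathcal E$ to $|\mathcal L|$. The factor $\alpha m^2\vartheta^2\omega_0$ is at most $c_1$ for Types 2 and 3, and at most $\vartheta\le\kappa_0^{-1/2}$ for Type 1.

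*The corrections $H_2-H_1$ in Types 2 and 3.* On links $k\le N-m$, we have $p=q\le m\vartheta\hat z_k$ and $\rho=\rho'\le m\vartheta$. By Lemma 6.2(C), their contribution is at most
$$C\alpha m^2|\hat z|\big(\vartheta/\sqrt{\kappa_0}+\vartheta^2\sqrt{\omega_0}\big)\mathcal E\le Cc_1R\mathcal E.$$

*The remaining terms.* These come from $E$ and from the end of the chain, where $\hat z_k\le1$. Their gradient entries are $O(\kappa_0+\alpha)$, so they contribute at most $C(\kappa_0+\alpha)\sqrt{N\omega_0}\,\mathcal E$.

For small $c_1$ and large $C_1$, these bounds give $|\mathcal L|\le R\mathcal E/32$.

The part of $\hat z$ beyond coordinate $T$ has length at least $|\hat z|/3$, while $x^\nu_k\le1$ there. Hence $\mathcal E\ge R/4$, and (6.3) proves the lemma. ∎

### 6.5. Hiding the path.

We first treat Types 1 and 3. Their function $\Psi$ is a zero-chain: if $z_k=w_k=0$ for all $k>t$, both partial derivatives vanish at every coordinate $k>t+1$. This is immediate for Type 1 and follows from Lemma 6.2(E) for Type 3.

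Let $J$ bound the Euclidean norm of $\nabla^2\Psi$. It does not depend on $B$. For $s\ge2$, put $\Delta_s=\Psi_s-\Psi_{s-1}$ and $\tau_s=z_{s-1}+w_{s-1}$.

The $s$-th block of $\nabla\Psi$ vanishes when the sequences are truncated after coordinate $s-2$. By monotonicity, each of the next two blocks of $(z,w)$ has length at most $\tau_s$. Therefore
$$|\Delta_s|\le CJ\tau_s^2,\qquad|\nabla\Delta_s|\le CJ\tau_s.\tag{6.4}$$

Given $\xi\in(0,1)$, choose $\eta\in(0,\xi)$ so small that
$$\Gamma(\tau)=\gamma\Big(1+\frac{\log(\tau/\eta)}{\log(\xi/\eta)}\Big),\qquad\Gamma(0)=0,$$
satisfies $|\tau\Gamma'|+|\tau^2\Gamma''|\le\xi$. Define $\widetilde S$ in the same way as $S_N$, but with
$$\widetilde\Psi=\Psi_1+\sum_{s=2}^N\Gamma(\tau_s)\Delta_s.$$

The numbers $\Gamma(\tau_s)$ are nonincreasing in $s$. By (6.4), $\nabla^2\widetilde S$ is therefore within $CNJ\xi$ of a convex combination of the Hessians $\nabla^2S_t$. The value and gradient of $\widetilde S$ are within $CNJ\xi$ of those of $S_N$, since $\Gamma=1$ on $[\xi,\infty)$.

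For small $\xi$, it follows from (6.1) and Lemma 6.3 that $\widetilde S$ has $\mu=1/4$ and all the required parameters. Lemma 6.4 holds for it with the bound $R^2/200$. These functions, with exact oracles, are our instances of Types 1 and 3.

For Type 2, the instance is $S_N$ built from $H_2$. Its oracle returns the gradient of the Type 3 function $\widetilde S$. By Lemma 6.2(D), the error is at most
$$\sqrt{\omega_0}\,(C\alpha\sqrt N+1)\le RA^{-1/2}.$$

In all three types, the answer at a point with $x_{\nu_j}+y_{\nu_j}\le\eta$ depends only on $\nu_1,\dots,\nu_j$. Indeed, the terms of $\widetilde\Psi$ with $s>j$ vanish there, together with their gradients.

Draw $\nu$ uniformly, and fix the random seed of a method making $T\le1/\vartheta$ calls. Consider a modified run in which the $j$-th answer omits all terms with $s>j$. Regard the output as query $T+1$.

In this run, query $(x^j,y^j)$ is determined by $\nu_1,\dots,\nu_{j-1}$. Since each level has mass at most $A$,
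$$\Pr\{x^j_{\nu_j}+y^j_{\nu_j}>\eta\}\le\frac{2A}{B\eta}.$$
Take $B\ge20AN/\eta$. With probability at least $0.9$, none of these $T+1$ events occurs. In that case the modified and actual runs coincide, and Lemma 6.4 applies to the output.

Averaging over the seed and then fixing a suitable $\nu$ proves Proposition 5.1. ∎

## Appendix. Proof of Lemma 2.1.

Let $\psi$ be $\lambda$-strongly convex, now allowing $\lambda=0$. Start from $x_0=v_0\in\mathcal X$ and $A_0=0$. Define $a_t>0$ and $A_t=A_{t-1}+a_t$ by $\kappa a_t^2=A_t(1+\lambda A_{t-1})$.

Query the point $\tilde x_t=(A_{t-1}x_{t-1}+a_tv_{t-1})/A_t$. Let $l_t$ be the exact linearization of $\varphi$ there, and let $\hat l_t$ use the returned gradient instead. Then $|l_t-\hat l_t|\le2\sigma$ on $\mathcal X$. Set
$$\Theta_t=h_{x_0}+A_t\psi+\sum_{s\le t}a_s\hat l_s,\qquad v_t=\arg\min_{\mathcal X}\Theta_t,\qquad x_t=\frac{A_{t-1}x_{t-1}+a_tv_t}{A_t}.$$

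We claim that $\Theta_t(v_t)\ge A_t\big((\varphi+\psi)(x_t)-2\sigma\big)$. This is clear for $t=0$. The induction hypothesis and the strong convexity of $\Theta_{t-1}$ give
$$\Theta_t(v_t)\ge A_{t-1}(l_t+\psi)(x_{t-1})+a_t(l_t+\psi)(v_t)+\tfrac{\kappa A_t}2\|x_t-\tilde x_t\|^2-2\sigma A_t.$$
Convexity of $\psi$ and smoothness of $\varphi$ now prove the claim.

Comparing with the minimizer $x^*$ yields
$$(\varphi+\psi)(x_t)-(\varphi+\psi)(x^*)\le\frac{\omega\|x_0-x^*\|^2}{2A_t}+4\sigma.$$
The recursion gives $A_t\ge t^2/(4\kappa)$ and $A_t\ge\kappa^{-1}(1+\sqrt{\lambda/\kappa})^{t-1}$. The second bound and strong convexity prove (B).

For (A), take $\psi=0$ and $t=\lceil4\sqrt{\kappa\omega}\rceil$. Then
$$\|x_t-x^*\|^2\le\tfrac14\|x_0-x^*\|^2+8\sigma,$$
so $O(\log(1/\delta))$ restarts suffice. ∎
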